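# Minimal Order of Bilinear Models of Non-Unital Open Quantum Systems with Indecomposable Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open $n$-level quantum system is normally modeled by a bilinear quantum stochastic differential equation in $n^2-1$ variables. This paper asks when fewer variables are enough. The question is answered for arbitrary Hamiltonians and identity scattering, under two assumptions: the system is non-unital, and its coupling operators split neither as a direct sum nor as a sum over two tensor factors. With one or two fields, all $n^2-1$ variables are then necessary. With three or more fields there are exceptions, and all of them are listed with their exact orders. One is a twenty-level system that needs 294 variables instead of 399. Under the same assumptions the minimal order $d$ satisfies $d+1\ge 4^{\sqrt{\log_2 n}}$, and an infinite family attains this bound up to a constant in the exponent.

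## I. Introduction

Coherent control describes an open quantum system by a quantum stochastic differential equation (QSDE) for a vector of observables. In [1], the bilinear QSDEs that describe a two-level system were characterized, with the three Pauli operators as variables. The extension to $n$ levels in [2] uses all $n^2-1$ generalized Gell-Mann matrices. The three equations of [1] close because a product of Pauli matrices is affine in the Pauli matrices. A larger spin obeys the same commutation relations without this product rule, so its drift can produce new variables. It is natural to ask where this process stops.

For a given system, the smallest closed set of observables can be computed by Krylov subspace methods [3], [4], [5]. Reductions to smaller quantum systems [3], [5], and the structural decomposition of bilinear QSDEs in [6], rest on proper $*$-subalgebras. No such subalgebra contains the outputs when the couplings act irreducibly. A Lie algebra of observables containing the Hamiltonian and the couplings does close if the noise is essentially classical, in the sense of [7]. For non-Abelian current algebras, unbalanced rates were found to prevent this closure [8]. These works do not determine whether a dissipative system can close somewhere between its Lie algebra and the full matrix algebra.

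The main contribution, Theorem 2, settles this for non-unital systems with indecomposable couplings and any Hamiltonian. Early closure occurs exactly in six families, all attached to Hermitian symmetric spaces.

Several tools come from the theory of Yangians. The operator $\tau_z$ below has the form of Drinfeld's generator $J(z)$ acting on a module tensored with its dual, and the representations in Table I are among those he extended to the Yangian [9]. Lemma 4 is a version of the compatibility of his coproduct with his cubic relation (compare [10]). Casimir differences are used as in the tensor product graph method [11], and reducibility of Yangian tensor products in type $A$ is studied in [12]. The identities that are needed are proved here directly.

Section II defines the minimal order, and Section III collects the algebraic relations. Section IV constructs the reduced models. Section V shows that, under the stated assumptions, there are no others, and Section VI concludes.

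## II. Open Multi-Level Quantum Systems

Let $n\ge2$ and let $\mathbb M=\mathbb C^{n\times n}$, with the Hilbert–Schmidt inner product. Write $\mathrm{ad}_yX=[y,X]$ and $\{y,X\}=yX+Xy$. A system interacting with $m$ boson fields is specified by a Hermitian Hamiltonian $\mathcal H$ and couplings $L_k=A_k+\mathbf iB_k$, with $A_k,B_k$ Hermitian. As in [1], [2], these matrices are traceless and the scattering operator is the identity.

In terms of the field quadratures, an observable $X$ and the outputs satisfy [13]

$$dX=\mathcal L(X)\,dt+\mathbf i\sum_k\big([X,B_k]\,d\bar W_{2k-1}-[X,A_k]\,d\bar W_{2k}\big),\tag{1}$$

$$d\bar Y_{2k-1}=2A_k\,dt+d\bar W_{2k-1},\qquad d\bar Y_{2k}=2B_k\,dt+d\bar W_{2k},\tag{2}$$

where

$$\mathcal L(X)=\mathbf i[\mathcal H,X]+\sum_k\Big(L_k^\dagger XL_k-\tfrac12\{L_k^\dagger L_k,X\}\Big).$$

**Definition 1.** A *bilinear model* of the system is a vector $x$ of Hermitian matrices whose Heisenberg evolution satisfies

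$$dx=F_0\,dt+Fx\,dt+\sum_{j=1}^{2m}G_jx\,d\bar W_j,\qquad d\bar Y=Hx\,dt+d\bar W\tag{3}$$

with constant real coefficients. The *minimal order* $d$ is the least possible length of $x$.

Let $\mathcal V$ be the smallest complex subspace of $\mathbb M$ that contains $I$ and all $A_k,B_k$, and is invariant under $\mathcal L$ and all $\mathrm{ad}_{A_k},\mathrm{ad}_{B_k}$. It is closed under $\dagger$.

**Lemma 1.** *The minimal order is $d=\dim\mathcal V-1$.*

*Proof:* The integrands of a quantum stochastic differential are unique [13, Section 27]. Comparing (3) with (1) and (2) therefore shows that the span of $I$ and the entries of $x$ contains $\mathcal V$. Conversely, a Hermitian basis of the traceless part of $\mathcal V$ satisfies (3). ∎

**Definition 2.** The system is *non-unital* if $\sum_k[L_k,L_k^\dagger]\ne0$. Its couplings are *indecomposable* if no unitary change of basis makes all $L_k$ block diagonal, or puts them all in the form $L_k'\otimes I+I\otimes L_k''$ with both factors of dimension at least two.

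For traceless variables, non-unitality means $F_0\neq0$. Neither condition involves $\mathcal H$. Let $\mathfrak g$ be the complex Lie algebra generated by all $A_k,B_k$. Then $\mathfrak g\subset\mathcal V$ and $[\mathfrak g,\mathcal V]\subset\mathcal V$.

**Lemma 2.** *The couplings are indecomposable if and only if $\mathfrak g$ is simple and acts irreducibly. In that case every $\dagger$-closed Lie algebra $\mathfrak n$ with $\mathfrak g\subset\mathfrak n\subset\mathfrak{sl}_n$ is simple.*

*Proof:* If the couplings are indecomposable, then $\mathfrak n$ is irreducible and traceless, hence semisimple. A splitting into two ideals would factor $\mathbb C^n$ as a tensor product and give the $L_k$ the excluded form.

Conversely, let $\mathfrak g$ be simple and irreducible. The second excluded form would make $\mathbb C^n$ a tensor product of two nontrivial $\mathfrak g$-modules. The cross term of the Casimir operator would then be a nonzero traceless matrix commuting with $\mathfrak g$, which is impossible. ∎

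The couplings are assumed indecomposable in the rest of the paper.

## III. Notation and Algebraic Relations

The following notation is stated for $\mathfrak g$ and applies equally to any $\mathfrak n$ as in Lemma 2. Fix a Cartan subalgebra $\mathfrak h$ spanned by Hermitian matrices. Let $\Phi$ be the roots, $\alpha_i$ the simple roots, $\varpi_i$ the fundamental weights, and $\varpi_i^\vee\in\mathfrak h$ the basis dual to the $\alpha_i$. Let $\theta$ be the highest root and $\rho$ half the sum of the positive roots. Normalize the invariant form by $(\theta,\theta)=2$, and choose root vectors with

$$e_\alpha^\dagger=e_{-\alpha},\qquad(e_\alpha,e_{-\alpha})=1,\qquad h_\alpha=[e_\alpha,e_{-\alpha}].$$

Let $\{\xi_p\}$ be a Hermitian orthonormal basis of $\mathfrak g$. The Casimir operator $\mathcal C=\sum_p\mathrm{ad}_{\xi_p}^2$ acts on a component of $\mathbb M$ of highest weight $\mu$ as $c(\mu)=(\mu,\mu+2\rho)$. Put $c=c(\theta)$.

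The highest weight of $\mathbb C^n$ is denoted by $\lambda$. Let $\psi$ and $\phi$ be highest and lowest weight vectors, and put $E=\psi\phi^\dagger$. A *highest matrix* is a weight vector of $\mathbb M$ that commutes with all $e_\alpha$, $\alpha>0$. If a highest matrix $X$ satisfies $e_\alpha X=0$ for all simple $\alpha$, then also $Xe_\alpha=0$, so $X$ is a multiple of $E$.

For $\eta\in\Lambda^2\mathfrak{sl}_n$, define $T_\eta$ by linearity from

$$T_{y\wedge z}X=yXz-zXy-\tfrac12\{[y,z],X\}=\tfrac12\{z,[y,X]\}-\tfrac12\{y,[z,X]\}.\tag{4}$$

Expanding $L_k=A_k+\mathbf iB_k$ gives

$$\mathcal L=\mathbf i(\mathrm{ad}_{\mathcal H}+T_\Omega)-\tfrac12\sum_k(\mathrm{ad}_{A_k}^2+\mathrm{ad}_{B_k}^2),\qquad\Omega=\sum_kA_k\wedge B_k.\tag{5}$$

Define also

$$b(y\wedge z)=[y,z],\qquad(y\wedge z)^\dagger=y^\dagger\wedge z^\dagger,\qquad\Theta(z)=\tfrac12\sum_p[z,\xi_p]\wedge\xi_p.$$

Then $\Omega^\dagger=\Omega$ and $\Theta(z)^\dagger=-\Theta(z^\dagger)$. The system is non-unital exactly when $b(\Omega)\neq0$. If $L=\Lambda\xi$, the matrix of $\Omega$ is $\mathrm{Im}(\Lambda^\dagger\Lambda)$. For the Pauli matrices, $\Theta$ is a multiple of the map with that name in [1].

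It is classical [14], [15] that $\Lambda^2\mathfrak g=\Theta(\mathfrak g)\oplus\ker b$, and that $\ker b$ contains no copy of the adjoint module. Moreover, $\ker b$ is zero for $\mathfrak{sl}_2$, a sum of two inequivalent dual irreducible modules for $\mathfrak{sl}_N$ with $N\ge3$, and irreducible otherwise. The $\dagger$-closed submodules of $\Lambda^2\mathfrak g$ are therefore

$$0,\qquad\ker b,\qquad\Theta(\mathfrak g),\qquad\Lambda^2\mathfrak g.\tag{6}$$

Write $\tau_z=T_{\Theta(z)}$ and $M_zX=\frac12\{z,X\}$.

**Lemma 3.** *For $z\in\mathfrak g$,*

$$\tau_zX=\sum_p[z,\xi_p]X\xi_p-\tfrac c4\{z,X\},\qquad\tau_z=\tfrac12\big([\mathcal C,M_z]-cM_z\big).\tag{7}$$

*Proof:* The first formula holds because $\sum_p[z,\xi_p]\otimes\xi_p$ is antisymmetric and $\sum_p[[z,\xi_p],\xi_p]=cz$. Since $\sum_p\xi_p^2=c(\lambda)I$, one has $\sum_p\xi_pX\xi_p=c(\lambda)X-\frac12\mathcal CX$. Hence

$$\sum_p[z,\xi_p]X\xi_p=\tfrac12\big(\mathcal C(zX)-z\,\mathcal CX\big).$$

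Left multiplication by $z$ equals $M_z+\frac12\mathrm{ad}_z$, and $\mathrm{ad}_z$ commutes with $\mathcal C$. This gives the second formula. ∎

Let $\epsilon_\alpha=\pm1$ be the sign of the root $\alpha$. For $h\in\mathfrak h$ put

$$K(h)=\tfrac12\sum_{\alpha\in\Phi}\epsilon_\alpha\alpha(h)\,e_\alpha e_{-\alpha},\qquad\hat K(h)=\tfrac12\sum_{\alpha\in\Phi}\epsilon_\alpha\alpha(h)\,\mathrm{ad}_{e_\alpha}\mathrm{ad}_{e_{-\alpha}}.$$

**Lemma 4.** *Let $Q:\mathfrak g\to\mathbb M$ be a map of $\mathfrak g$-modules, and let $D_z=\tau_z+\mathbf i\,\mathrm{ad}_{Q(z)}$. For $h,h'\in\mathfrak h$:*

*i.* $[Q(h),K(h')]=[Q(h'),K(h)]$;

*ii.* $[D_h,D_{h'}]+[\hat K(h),\hat K(h')]=\mathrm{ad}_R$, *where* $R=[K(h),K(h')]-[Q(h),Q(h')]$.

*Proof:* Every module map $P:\mathfrak g\to\mathbb M$ satisfies $[P(h),e_\alpha]=\alpha(h)P(e_\alpha)$. So $[Q(h),K(h')]$ depends on $h,h'$ only through the products $\alpha(h)\alpha(h')$, which proves (i).

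For (ii), use the commuting representations $l_\alpha X=e_\alpha X$ and $r_\alpha X=-Xe_\alpha$, and set

$$\sigma(h)=\sum_\alpha\alpha(h)\,l_\alpha r_{-\alpha},\qquad w(h)=\sum_\alpha\epsilon_\alpha\alpha(h)\,l_\alpha r_{-\alpha}.$$

By (7), $D_hX=P_-(h)X-XP_+(h)-\sigma(h)X$, where $P_\pm(z)=\mathbf iQ(z)\pm\frac c4z$. The mixed terms of $[D_h,D_{h'}]$ cancel by the symmetry just noted. With primes denoting evaluation at $h'$, this leaves

$$[D_h,D_{h'}]=-\mathrm{ad}_{[Q,Q']}+[\sigma,\sigma'].$$

Next, $\hat K=K_l+K_r+w$, where $K_l$ and $K_r$ are the expression $K$ evaluated in $l$ and $r$. Also $[K_l+K_r,K_l'+K_r']=\mathrm{ad}_{[K,K']}$. It remains to show that

$$[\sigma,\sigma']+[w,w']+\big([K_l+K_r,w']+[w,K_l'+K_r']\big)=0.\tag{8}$$

Put $\Delta_{\alpha\beta}=\alpha(h)\beta(h')-\beta(h)\alpha(h')$, which vanishes for $\beta=\pm\alpha$. For roots with $\alpha+\beta+\gamma=0$, put

$$t_{\alpha\beta\gamma}=\Delta_{\alpha\beta}\,([e_\alpha,e_\beta],e_\gamma),\qquad Z_{\alpha\beta\gamma}=l_{-\gamma}\{r_{-\alpha},r_{-\beta}\}+r_{-\gamma}\{l_{-\alpha},l_{-\beta}\}.$$

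Both factors of $t$ are totally antisymmetric on such triples, so $t$ is totally symmetric. Expand the first two commutators in (8) using

$$[l_\alpha r_{-\alpha},l_\beta r_{-\beta}]=\tfrac12[l_\alpha,l_\beta]\{r_{-\alpha},r_{-\beta}\}+\tfrac12\{l_\alpha,l_\beta\}[r_{-\alpha},r_{-\beta}].$$

For the last term use

$$[K_l,w']+[w,K_l']=\tfrac12\sum_{\alpha,\gamma}\epsilon_\alpha\epsilon_\gamma\Delta_{\alpha\gamma}\,\{[l_\alpha,l_\gamma],l_{-\alpha}\}\,r_{-\gamma}$$

and its counterpart with $l$ and $r$ exchanged. The left side of (8) becomes

$$\tfrac14\sum_{\alpha+\beta+\gamma=0}t_{\alpha\beta\gamma}\big(1+\epsilon_\alpha\epsilon_\beta+(\epsilon_\alpha\epsilon_\gamma+\epsilon_\beta\epsilon_\gamma)\big)Z_{\alpha\beta\gamma}.$$

Three roots with sum zero do not all have the same sign, so every coefficient vanishes. ∎

## IV. Models of Reduced Order

Consider systems satisfying

$$\mathcal H\in\mathfrak g,\qquad\Omega=\Theta(z_0)\ \text{ for some nonzero }z_0\in\mathfrak g.\tag{9}$$

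They are non-unital, since $b(\Theta(z_0))=\frac c2z_0$. For any $\mathfrak g$-submodule of $\mathbb M$, the elements $z$ such that $\tau_z$ preserves it form an ideal. So by (5), under (9), $\mathcal V$ is the smallest submodule that contains $I$ and $\mathfrak g$ and is invariant under every $\tau_z$.

The weight $\varpi_i$ is *cominuscule* if $\alpha_i$ has coefficient one in $\theta$. The positive root vectors involving $\alpha_i$ then span an abelian algebra $\mathfrak u$. Let $\mathfrak l$ be the centralizer of $\varpi_i^\vee$. The following facts are taken from [16], [17].

- Let $\beta_1=\theta$, and let $\beta_{j+1}$ be the highest root of $\mathfrak u$ strongly orthogonal to the previous ones. This gives $r$ long roots, and $(\rho,\beta_j-\beta_{j+1})$ is a constant $a$.
- As an $\mathfrak l$-module, $S^k(\mathfrak u)=\bigoplus_{|\nu|=k}P_\nu$. Here $\nu=(\nu_1\ge\dots\ge\nu_r\ge0)$ is a partition, and $P_\nu$ is irreducible with highest weight $\mu_\nu=\sum_j\nu_j\beta_j$.
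- If $\lambda=s\varpi_i$, the image of $P_\nu$ in $\mathbb M$ is nonzero exactly when $\nu_1\le s$.

For $\lambda=s\varpi_i$, the vector $\psi$ is cyclic for the commutative algebra generated by $\mathfrak u^\dagger$, so that algebra is its own commutant. Taking adjoints, every matrix commuting with $\mathfrak u$ is a polynomial in $\mathfrak u$. Consequently

$$\mathbb M=\bigoplus_{\nu_1\le s}V_\nu,\tag{10}$$

where $V_\nu$ is irreducible with highest weight $\mu_\nu$ and contains the image of $P_\nu$.

Let $j_0=2$ if $a$ is even and $j_0=3$ if $a$ is odd. Call a partition in (10) *admissible* if $2\nu_{j_0}\le a(j_0-1)$. If $r=1$ or $r<j_0$, every partition in (10) is admissible. Table I lists, in Bourbaki's numbering, all cases in which some partition is not admissible. The cominuscule weights missing from it are those with $r=1$, and $\varpi_1$ of $\mathfrak{so}_{2l+1}$, which has $r=2$ and $a=2l-3$.

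**Table I**

| $\mathfrak g$ | $\lambda$ | range of $s$ | $r$ | $a$ | admissible $\nu$ |
|---|---|---|---|---|---|
| $\mathfrak{sl}_N$ | $s\varpi_p$, $2\le p\le N-2$ | $s\ge2$ | $\min(p,N-p)$ | $2$ | $\nu_2\le1$ |
| $\mathfrak{sp}_{2l}$, $l\ge3$ | $s\varpi_l$ | $s\ge2$ | $l$ | $1$ | $\nu_3\le1$ |
| $\mathfrak{so}_{2l}$, $l\ge4$ | $s\varpi_1$ | $s\ge l-1$ | $2$ | $2l-4$ | $\nu_2\le l-2$ |
| $\mathfrak{so}_{2l}$, $l\ge4$ | $s\varpi_{l-1}$, $s\varpi_l$ | $s\ge3$ | $\lfloor l/2\rfloor$ | $4$ | $\nu_2\le2$ |
| $E_6$ | $s\varpi_1$, $s\varpi_6$ | $s\ge4$ | $2$ | $6$ | $\nu_2\le3$ |
| $E_7$ | $s\varpi_7$ | $s\ge5$ | $3$ | $8$ | $\nu_2\le4$ |

**Theorem 1.** *Suppose that the couplings are indecomposable, that (9) holds, and that $\lambda=s\varpi_i$ with $\varpi_i$ cominuscule. Then*

$$\mathcal V=\bigoplus_{\nu\text{ admissible}}V_\nu,\qquad d=\sum_{\nu\ne0\text{ admissible}}\ \prod_{\alpha>0}\frac{(\mu_\nu+\rho,\alpha)}{(\rho,\alpha)}.\tag{11}$$

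*Proof:* The highest weights of $\mathfrak g\otimes V_\nu$ differ from $\mu_\nu$ by a root or by zero. Since the $\beta_j$ are long and orthogonal, $M_z$ can only keep $\nu$, remove one box, or add one box. By (7), the block of $\tau_z$ that adds a box to row $j$ is the corresponding block of $M_z$ multiplied by

$$\tfrac12\big(c(\mu_\nu+\beta_j)-c(\mu_\nu)-c\big)=2\nu_j-a(j-1).\tag{12}$$

This factor vanishes on every step that leaves the admissible set. The sum in (11) is therefore invariant. It contains $V_0=\mathbb CI$ and $V_{(1)}=\mathfrak g$, so it contains $\mathcal V$.

For the converse, use induction on $|\nu|$, and let $\nu$ be admissible with $|\nu|\ge2$. Since $P_\nu\subset\mathfrak u\cdot S^{|\nu|-1}(\mathfrak u)$, some $M_z$ has a nonzero block from $V_{\nu'}$ to $V_\nu$, where $\nu'$ is $\nu$ with a box removed from some row $j$. The partition $\nu'$ is admissible and nonzero. The factor $2\nu'_j-a(j-1)$ is positive for $j=1$, odd for $1<j<j_0$, and negative for $j\ge j_0$. Hence $\tau_zV_{\nu'}$ has a nonzero component in $V_\nu$. As (10) is multiplicity free, $V_\nu\subset\mathcal V$.

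The value of $d$ follows from Weyl's dimension formula. ∎

The factors (12) are twice those of the generalized Pochhammer symbol of [17] at parameter zero. Every entry of Table I is realized by taking $\mathcal H=0$ and the root vectors of $\mathfrak u$ as couplings.

**Example 1.** Let $\mathfrak{sl}_N$ act with highest weight $s\varpi_p$. This describes the collective states of $s$ identical cells, each holding $p$ fermions in $N$ levels. Let $L_k$ represent the matrix unit $E_{kN}$ for $k<N$, so that level $N$ decays into the others at equal rates, and take any Hermitian $\mathcal H\in\mathfrak g$. Then $\Omega=\Theta(\frac{\mathbf i}2\varpi_{N-1}^\vee)$, and the admissible partitions are the hooks.

For $N=4$ and $p=s=2$ there are three fields and $n=20$ levels. The partitions $(1),(2),(1,1),(2,1),(2,2)$ give dimensions $15,84,20,175,105$. Only the last is not admissible, so $d=294$.

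## V. Characterization of the Minimal Order

The Hamiltonian is now arbitrary. To handle it, introduce

$$\mathfrak n=\{y\in\mathfrak{sl}_n:[y,\mathcal V]\subset\mathcal V\}.$$

This Lie algebra is $\dagger$-closed and contains $\mathfrak g$, so it is simple by Lemma 2. Its ideal $\mathfrak n\cap\mathcal V$ is nonzero, so $\mathfrak n\subset\mathcal V$.

Let $\mathcal S$ be the set of $\eta\in\Lambda^2\mathfrak n$ such that $\mathrm{ad}_J+T_\eta$ preserves $\mathcal V$ for some traceless $J$. Exactly one such $J=J(\eta)$ is orthogonal to $\mathfrak n$. One has

$$[\mathrm{ad}_y,\mathrm{ad}_J+T_\eta]=\mathrm{ad}_{[y,J]}+T_{y\cdot\eta},\qquad\big((\mathrm{ad}_J+T_\eta)X\big)^\dagger=-(\mathrm{ad}_{J^\dagger}+T_{\eta^\dagger})X^\dagger.$$

Thus $\mathcal S$ is a $\dagger$-closed $\mathfrak n$-submodule, and $J$ is a module map with $J(\eta^\dagger)=J(\eta)^\dagger$. By (5),

$$\Omega\in\mathcal S,\qquad\mathcal H-J(\Omega)\in\mathfrak n.\tag{13}$$

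**Lemma 5.** *If $\mathcal S=\Lambda^2\mathfrak n$, then $\mathcal V=\mathbb M$.*

*Proof:* Here the root notation refers to $\mathfrak n$. Let $U_k$ be the span of products of at most $k$ elements of $\mathfrak n$. Then $U_1\subset\mathcal V$, and $U_k=\mathbb M$ for large $k$ by Burnside's theorem. Assume $U_k\subset\mathcal V$ for some $k\geq1$, and write $\equiv$ for equality modulo $U_k$. The factors in a product of length $k+1$ may be reordered modulo $U_k$.

The element $\eta=e_\alpha\wedge e_{-\alpha}$ has weight zero, so $J(\eta)$ commutes with $\mathfrak h$. For $h\in\mathfrak h$, (4) gives

$$(\mathrm{ad}_{J(\eta)}+T_\eta)h^k=T_\eta h^k\equiv-2k\,\alpha(h)\,e_\alpha e_{-\alpha}h^{k-1}.$$

By continuity and polarization,

$$e_\alpha e_{-\alpha}P\in\mathcal V\qquad\text{for all }P\in S^{k-1}(\mathfrak h).\tag{14}$$

Let $\mathcal P\subset S^{k+1}(\mathfrak h)$ consist of the polynomials whose image lies in $\mathcal V$. Let $q$ be the sum of the squares of an orthonormal basis of $\mathfrak h$. The Casimir matrix $q+\sum_\alpha e_\alpha e_{-\alpha}$ is scalar, so (14) gives $qS^{k-1}(\mathfrak h)\subset\mathcal P$.

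Let $\partial_\alpha$ be the derivation with $\partial_\alpha h=\alpha(h)$. For $P'\in\mathcal P$,

$$[e_\alpha,[e_{-\alpha},P']]\equiv h_\alpha\partial_\alpha P'-e_\alpha e_{-\alpha}\partial_\alpha^2P'.$$

By (14), $\mathcal P$ is invariant under $h_\alpha\partial_\alpha$. Since

$$h_\alpha\partial_\alpha(qP)=2h_\alpha^2P+q\,h_\alpha\partial_\alpha P,$$

it contains $h_\alpha^2S^{k-1}(\mathfrak h)$ for every root $\alpha$.

The squares $h_\alpha^2$ span $S^2(\mathfrak h)$. Indeed, the sum of the simple roots on the path from node $i$ to node $j$ is a root, and its square yields $h_{\alpha_i}h_{\alpha_j}$ by induction on the length of the path. Thus $h^{k+1}\in\mathcal V$ for all $h\in\mathfrak h$. The conjugates of $\mathfrak h$ are dense in $\mathfrak n$, so $y^{k+1}\in\mathcal V$ for all $y\in\mathfrak n$. Polarization gives $U_{k+1}\subset\mathcal V$. ∎

**Lemma 6.** *If $\Omega\ne0$ and $\mathcal S=\Theta(\mathfrak n)$, then $\mathfrak n=\mathfrak g$ and (9) holds. Moreover, $\lambda$ is a fundamental weight or a multiple of a cominuscule weight.*

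*Proof: Step 1: $\mathfrak n=\mathfrak g$.* Write $\Omega=\Theta(z_0)$, with $\Theta$ formed in $\mathfrak n$. Then $z_0$ is nonzero and skew-Hermitian. The contractions of $\Omega$ span $[z_0,\mathfrak n]$, so

$$[z_0,\mathfrak n]\subset\mathrm{span}\{A_k,B_k\}\subset\mathfrak g.\tag{15}$$

The centralizer of $z_0$ is a complement of $[z_0,\mathfrak n]$ and normalizes it. The subalgebra generated by $[z_0,\mathfrak n]$ is therefore a nonzero ideal, and $\mathfrak n=\mathfrak g$.

*Step 2: a commuting family.* Write $J(\Theta(z))=\mathbf iQ(z)$, so that $Q(z^\dagger)=Q(z)^\dagger$. The operators $D_h$ and $\hat K(h)$ preserve $\mathcal V$. Hence the traceless matrix $R$ of Lemma 4 belongs to $\mathfrak n=\mathfrak g$. It commutes with $\mathfrak h$, so it lies in $\mathfrak h$ and is scalar on each weight space of $\mathbb C^n$. It is also a difference of commutators on each weight space, so $R=0$. Together with Lemma 4(i), this gives

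$$[K(h)+\mathbf iQ(h),\,K(h')+\mathbf iQ(h')]=0.\tag{16}$$

*Step 3: if $\lambda=s\varpi_i$, then $Q=0$.* The functional $z\mapsto\psi^\dagger Q(z)\psi$ vanishes on root vectors. For $j\ne i$ it also vanishes on $h_{\alpha_j}$, because $Q(h_{\alpha_j})=[e_{\alpha_j},Q(e_{-\alpha_j})]$ and $e_{\pm\alpha_j}\psi=0$. So for some constant $\kappa$, the submodule $\{Q(z)-\kappa z:z\in\mathfrak g\}$ is orthogonal to $\psi\psi^\dagger$. That matrix is a highest weight vector tensored with a lowest weight vector, so it generates $\mathbb M$. Thus $Q(z)=\kappa z$, and $Q(z)\perp\mathfrak g$ forces $\kappa=0$.

*Step 4: the highest weight.* Suppose that $\lambda$ is not of the stated form. There are two cases.

- (a) Two distinct weights $\varpi_i,\varpi_j$ occur in $\lambda$. Let $\gamma$ be the sum of the simple roots on the path from $i$ to $j$, and let $h_0=\varpi_i^\vee+\varpi_j^\vee$.
- (b) $\lambda=s\varpi_i$ with $s\ge2$ and $\varpi_i$ not cominuscule. Let $h_0=\varpi_i^\vee$, and let $\gamma$ be a root of least height with $\gamma(h_0)=2$.

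In both cases $\gamma(h_0)=2$, and every positive root $\delta<\gamma$ has $\delta(h_0)\le1$. Also, $\beta=\gamma-\alpha_i$ is a root with $(\lambda-\varpi_i,\beta)>0$.

Restrict all operators to the weight space of weight $\lambda-\gamma$. There $e_\delta$, $\delta>0$, vanishes unless $\delta\le\gamma$. The Casimir relation makes $\sum_{\delta>0}e_{-\delta}e_\delta$ a scalar, and

$$K(h)=\text{scalar}+\sum_{\delta>0}\delta(h)\,e_{-\delta}e_\delta.\tag{17}$$

The restricted operators $K(h)$ commute. In case (b) this follows from (16) and Step 3. In case (a) all coefficients of $\gamma$ are at most one. So for each node $k$,

$$K(\varpi_k^\vee)=\text{scalar}-\sum_{\delta>0,\ \delta(\varpi_k^\vee)=0}e_{-\delta}e_\delta,$$

which commutes with $Q(\varpi_k^\vee)$. The commuting operators $K(\varpi_k^\vee)+\mathbf iQ(\varpi_k^\vee)$ are thus normal, and so their Hermitian parts commute.

Now (17) gives

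$$K(h_0)=\text{scalar}+e_{-\gamma}e_\gamma-\sum_{\delta>0,\ \delta(h_0)=0}e_{-\delta}e_\delta.$$

The operator $e_{-\gamma}e_\gamma$ is nonnegative of rank one, with range spanned by $u=e_{-\gamma}\psi$. The last sum is nonnegative. It annihilates $u$, since $\gamma-\delta$ is not a root when $\delta>0$ and $\delta(h_0)=0$. The largest eigenvalue of $K(h_0)$ is therefore simple, with eigenvector $u$. It follows that $u$ is an eigenvector of every $K(h)$.

Realize $\psi$ as $\psi'\otimes\psi''$, where the factors are highest weight vectors of weights $\varpi_i$ and $\lambda-\varpi_i$. Consider the component in which these two weights are lowered by $\alpha_i$ and $\beta$, respectively. For $u$ it is zero. For $K(h)u$, only $\delta=\alpha_i$ and $\delta=\beta$ in (17) contribute, and they give

$$([e_{\alpha_i},e_{-\gamma}],e_\beta)\,\big(\alpha_i(h)-\beta(h)\big)\;e_{-\alpha_i}\psi'\otimes e_{-\beta}\psi''.$$

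This is nonzero for suitable $h$, a contradiction.

So $\lambda$ has the stated form. Step 3 gives $J=0$, and (13) gives $\mathcal H\in\mathfrak g$. ∎

**Lemma 7.** *If (9) holds and $\lambda$ is a fundamental weight, then $\mathcal V=\mathbb M$.*

*Proof:* Let $\beta>0$, and suppose that $X$ and $e_\beta X$ are highest matrices, with $X$ of weight $\mu$. Writing $*$ for the Hilbert–Schmidt adjoint, (7) gives

$$\tau_{e_\beta}X=\tfrac12\big(c(\mu+\beta)-c(\mu)-c\big)e_\beta X,\tag{18}$$

$$\tau_{e_{-\beta}}^*X=-\tfrac12\big(c(\mu+\beta)-c(\mu)+c\big)e_\beta X.\tag{19}$$

The coefficient in (19) is nonzero, since $c(\mu+\beta)>c(\mu)$.

Suppose $\mathcal V^\perp\ne0$, and take $X\in\mathcal V^\perp$ of maximal weight. If some $e_\beta X\ne0$ with $\beta>0$, choose $\beta$ of greatest height. Then $e_\beta X$ is a highest matrix, and (19) puts it in $\mathcal V^\perp$, contradicting maximality. Hence $E\in\mathcal V^\perp$. It thus suffices to prove $E\in\mathcal V$.

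For this, use Kostant's cascade [18]. Put $\Phi_1=\Phi$. Let $\gamma_t$ be the highest root of an irreducible component $\Gamma_t$ of $\Phi_t$, and put $\Phi_{t+1}=\Phi_t\cap\gamma_t^\perp$, continuing until no roots remain. Each $\Phi_t$ is generated by simple roots. Let $k_t=(\lambda,\gamma_t^\vee)$, and let $\mathfrak H_t\subset\mathbb C^n$ be generated from $\psi$ by the root vectors of $\Phi_t$.

The space $\mathfrak H_t$ is annihilated by $e_\alpha$ for positive $\alpha\notin\Phi_t$. Also $e_{\gamma_t}^{k_t}\mathfrak H_t=\mathfrak H_{t+1}$, both being the top eigenspace of $h_{\gamma_t}$ in $\mathfrak H_t$. Finally, $e_{\gamma_t}$ commutes with $e_\alpha$ for positive $\alpha\in\Phi_t$. By induction, all the matrices

$$e_{\gamma_t}^{\,j}\,e_{\gamma_{t-1}}^{k_{t-1}}\cdots e_{\gamma_1}^{k_1},\qquad0\le j\le k_t,$$

are nonzero highest matrices. The last has range $\mathbb C\psi$, so it is a multiple of $E$.

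Start from $e_\theta\in\mathcal V$. By (18), the step from $j$ to $j+1\le k_t$ stays in $\mathcal V$ provided that

$$2j(\gamma_t,\gamma_t)\ne c-c(\gamma_t).\tag{20}$$

For $t=1$ this holds because $j\ge1$. For $t>1$ the right side is positive, so only $k_t\ge2$ needs attention.

Since $\lambda$ is fundamental, a nonzero $k_t$ is a coefficient of $\gamma_t^\vee$ in the simple coroots. These coefficients equal one in types $A$ and $C$. They are at most two in types $B$ and $D$, and at most four in $E_7$. When $\mathfrak g$ has type $A$, $C$, $E_6$, $F_4$ or $G_2$, all $\Gamma_t$ with $t>1$ have type $A$ or $C$.

In the remaining cases with $k_t\geq2$, one has $(\gamma_t,\gamma_t)=2$, and $c-c(\gamma_t)$ is twice the difference of the dual Coxeter numbers of $\Phi$ and $\Gamma_t$. For $\mathfrak g$ of type $B$, $D$ or $E_7$, this is at least $8$, while $j\le1$. For $E_8$ it is at least $24$, while $j\le3$. So (20) always holds, and $E\in\mathcal V$. ∎

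**Theorem 2.** *Consider a non-unital $n$-level system with indecomposable couplings and an arbitrary Hamiltonian. Then $d<n^2-1$ if and only if*

*i. $\mathcal H\in\mathfrak g$,*

*ii. $\Omega\in\Theta(\mathfrak g)$,*

*iii. the pair $(\mathfrak g,\lambda)$ appears in Table I.*

*When these conditions hold, $d$ is given by (11).*

*Proof:* Sufficiency and the value of $d$ are Theorem 1. For necessity, let $\mathcal V\ne\mathbb M$. Since $\Omega\in\mathcal S$ and $b(\Omega)\ne0$, the list (6) for $\mathfrak n$ shows that $\mathcal S$ is $\Lambda^2\mathfrak n$ or $\Theta(\mathfrak n)$. Lemma 5 excludes the first possibility, so Lemma 6 gives (i) and (ii). Lemmas 6 and 7 together show that $\lambda$ is a multiple of a cominuscule weight. Theorem 1 then gives (iii). ∎

**Corollary 1.** *Let the couplings be indecomposable. If $m=1$, or if $m=2$ and the system is non-unital, then $d=n^2-1$ for every Hamiltonian.*

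*Proof:* A single indecomposable coupling is not normal, so the system is non-unital in both cases. Suppose $d<n^2-1$, so that (9) holds, and choose $\mathfrak h$ containing $z_0$. The roots that do not vanish on $z_0$ span $\mathfrak h^*$, because their root vectors generate $\mathfrak g$. By (15),

$$2m\ge\dim[z_0,\mathfrak g]\ge2\,\mathrm{rank}\,\mathfrak g.$$

Every algebra in Table I has rank at least three, so $m\ge3$. ∎

Example 1 shows that the conclusion fails for three fields. The next result measures how large the reduction can be.

**Corollary 2.** *Every non-unital $n$-level system with indecomposable couplings satisfies*

$$d+1\ge4^{\sqrt{\log_2n}},$$

*with equality for $n=2$. For infinitely many $n$ there is such a system with $d\le4^{9\sqrt{\log_2n}}$.*

*Proof:* The lower bound is clear if $d+1=n^2$. Otherwise Theorem 2 applies, and all one-row and one-column partitions in (10) are admissible.

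By (10) with $s=1$, the one-column components, including $V_0$, have total dimension $n_1^2$, where $n_1$ is the dimension of the module of highest weight $\varpi_i$. Reflections in the $\beta_j$ produce $2^r$ distinct weights of that module. Hence $d+1\ge4^r$.

The Parthasarathy–Ranga Rao–Varadarajan theorem [19] implies that if $\mu$, $\mu'$ and $\mu+w\mu'$ are dominant, with $w$ in the Weyl group, then $\mu+w\mu'$ is a highest weight in the tensor product of the modules of highest weights $\mu$ and $\mu'$. Each $\beta_j$ is conjugate to $\theta$, so $V_\nu$ embeds in $V_{(\nu_1)}\otimes\dots\otimes V_{(\nu_r)}$. Summing over $\nu$ gives $n^2\le(d+1)^r$. Therefore

$$2\log_2n\le r\log_2(d+1)\le\tfrac12\big(\log_2(d+1)\big)^2.$$

For the upper bound, take Example 1 with $N=2p$ and $s=p$. Weyl's formula gives

$$n=\prod_{i,j=1}^p\frac{p+i+j-1}{i+j-1}\ge(3/2)^{p^2}\ge2^{p^2/2}.$$

There are $p^2$ nonzero hooks $(k,1^{l-1})$. The corresponding component embeds in $Y\otimes Y^*$, where $Y=S^{k-1}\mathbb C^{2p}\otimes\Lambda^l\mathbb C^{2p}$ has dimension at most $2^{5p}$. Thus $d\le p^22^{10p}\le4^{6p}\le4^{9\sqrt{\log_2n}}$. ∎

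Non-unitality cannot be dropped from this bound. The unital case has a short answer when the Hamiltonian is linear in the generators of $\mathfrak g$, as in [1].

**Proposition 1.** *Consider a unital system with indecomposable couplings and $\mathcal H\in\mathfrak g$. Then $d=\dim\mathfrak g$ if $\Omega=0$, and $d=n^2-1$ otherwise.*

*Proof:* The first claim follows from (5). Otherwise $0\neq\Omega\in\ker b$, so $\mathfrak g$ has rank at least two. By (6), $\mathcal V$ is invariant under $T_\eta$ for all $\eta\in\ker b$. These operators annihilate $I$ and satisfy $T_\eta^*=T_{\eta^\dagger}$. They therefore preserve both $\mathcal V\cap\mathfrak{sl}_n$ and $\mathcal V^\perp$.

Let $X\ne0$ have maximal weight $\mu$ in one of these two spaces. Then $\mu$ is dominant and nonzero, so it is proportional to no simple root. For each simple $\alpha$, choose $h$ with $\alpha(h)=0\ne\mu(h)$. By maximality,

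$$0=T_{e_\alpha\wedge h}X=-\mu(h)\,e_\alpha X.$$

Hence $X$ is a multiple of $E$. The two spaces are orthogonal and the first is nonzero, so $\mathcal V^\perp=0$. ∎

## VI. Conclusions

The minimal order of a bilinear model was determined for all non-unital systems with indecomposable couplings. It equals $n^2-1$ except for the systems of Theorem 2. These need at least three fields, and their order can grow more slowly than any power of $n$. Their variables generate the whole matrix algebra, so the reduction does not come from a smaller quantum system. Decomposable couplings, which include cascades, were not treated, and neither were unital systems with $\mathcal H\notin\mathfrak g$.
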